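\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Competitive Ratios for One-Way Trading and Online Knapsack Problems with Non-Additive Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When values are additive and all rates lie in $[L,U]$, the one-way trading problem (OTP) and the online knapsack problem (OKP) with infinitesimal weights both have optimal competitive ratio $\ln\theta+1$, where $\theta=U/L$. We determine how far this result extends to non-additive values. Suppose that all marginal rates lie in $[L,U]$, and that holding more can raise a marginal rate by a factor of at most $\gamma\in[1,\theta]$. For every $\theta$ and $\gamma$ we find the exact optimal ratio, which is again common to the two problems. A deterministic threshold algorithm attains it, and no randomized algorithm does better. For submodular values ($\gamma=1$) it is the root $\alpha>1$ of
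$\theta=(\frac{\alpha}{\alpha-1})^2(e^{(\alpha-1)^2/\alpha}-1)$.
This root exceeds $\ln\theta+1$ and equals $\ln\theta+2-o(1)$ as $\theta\to\infty$. For the OKP with gross-substitutes values and equal weights, the ratio $\ln\theta+1$ can still be attained with randomization, whereas deterministic algorithms need $\ln\theta+2-o(1)$ however small the items are.
\end{abstract}

\section{INTRODUCTION}
Spending a fixed budget on opportunities that appear one at a time is a basic task in online optimization. Its standard fractional model is the one-way trading problem (OTP), and its standard integral model is the online knapsack problem (OKP).

In the OTP, one unit of a divisible asset is sold at rates that are revealed sequentially and lie in $[L,U]$ \cite{elyaniv}. In the OKP, a unit capacity is filled with indivisible items whose values per unit weight lie in $[L,U]$ \cite{zhou}. Decisions are irrevocable in both. Cao, Sun and Tsang \cite{cao} showed that, when the items are infinitesimal, one threshold algorithm and one analysis give the optimal ratio $\ln\theta+1$ for both problems, where $\theta=U/L$. They proposed their framework as a way to treat extensions of the two problems together.

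Their framework takes the value of a decision to be independent of the other decisions. This fails, for example, when two advertisements reach the same audience or when two jobs are worth more together than apart. The ratio $\ln\theta+1$ is known to persist for concave revenues that are separable over time \cite{lin,sun}. For non-separable values, the closest work is that of Sadeghi, Eghbali and Fazel \cite{sadeghi} on continuous objectives with diminishing returns. With one budget, their guarantee is $\ln\theta+1$ plus a curvature term of at most $1$, and it is tight for linear objectives. To our knowledge, no lower bound above $\ln\theta+1$ was known for submodular values with marginal rates in $[L,U]$. Other work on online submodular maximization, such as \cite{buchbinder,chan}, does not bound the rates and instead allows accepted items to be discarded.

We keep the marginal rates in $[L,U]$ and grade objectives by the complementarity parameter $\gamma$ of Lehmann, Lehmann and Nisan \cite{lehmann}. The value $\gamma=1$ means diminishing returns, and $\gamma=\theta$ imposes no further restriction. We make two contributions.
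\begin{itemize}
\item For every $\theta$ and $\gamma$, we find the exact optimal ratio of the OTP and of the OKP with infinitesimal weights. It is the same for deterministic and randomized algorithms. For fixed $\gamma$ it equals $\gamma\ln(\theta/\gamma)+\gamma+1-o(1)$ as $\theta\to\infty$. The main step is a family of instances on which every algorithm obeys the differential inequality that defines the best threshold function.
\item For the OKP with gross-substitutes values and equal weights, we show that the optimal randomized ratio is still $\ln\theta+1$, while deterministic algorithms need $\ln\theta+2-o(1)$. Thus, unlike in the additive case, infinitesimal weights do not remove the benefit of randomization.
\end{itemize}

\section{A UNIFIED ALGORITHM AND OUR RESULTS}
\subsection{Notations}
The $i$th decision is an amount $x_i\in\mathbb S_i$, where $\mathbb S_i=[0,1]$ in the OTP and $\mathbb S_i=\{0,w_i\}$ in the OKP. The weights satisfy $0<w_i\le\epsilon$, and \emph{infinitesimal} refers to the limit $\epsilon\to0$. The offline problem is
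\[
\text{maximize } f(x)\quad\text{s.t.}\quad \sum_{i=1}^N x_i\le1,\quad x_i\in\mathbb S_i,
\]
where $f:\prod_i\mathbb S_i\to\mathbb R$ and $f(0)=0$. In the OKP we identify $x$ with the set of accepted items.

Let $\mathbf e_i$ be the $i$th unit vector. If $t>0$ and both $x$ and $x+t\mathbf e_i$ are in the domain, we call
\[
\Delta_i^t f(x)=\frac{f(x+t\mathbf e_i)-f(x)}{t}
\]
a \emph{rate} at $x$. We fix $0<L<U$ and $\gamma\in[1,\theta]$, and assume that, whenever the rates are defined,
\begin{align}
&L\le \Delta_i^t f(x)\le U, \tag{A1}\label{A1}\\
&\Delta_i^t f(x')\le\gamma\,\Delta_i^t f(x)\quad\text{for } x\le x'. \tag{A2}\label{A2}
\end{align}
For set functions, \eqref{A2} is the $\gamma$-submodularity of \cite{lehmann}, and $\gamma=1$ is ordinary submodularity. For $\gamma=\theta$, \eqref{A2} follows from \eqref{A1}. The objectives of \cite{cao} are the linear ones.

An online algorithm knows $L,U,\gamma$ and $\epsilon$, but not $N$. In step $i$ it learns $\mathbb S_i$ and the restriction of $f$ to the first $i$ coordinates, with the others set to zero. It then fixes $x_i$. It is $\alpha$-competitive if $\OPT\le\alpha\,\E[\ALG]$ on every instance fixed in advance, where $\OPT$ and $\ALG$ are the offline and online values.

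\subsection{A Unified Algorithm}
A \emph{threshold function} is a continuous nondecreasing function $\phi:[0,1]\to[L,\infty)$. We write $\Phi(y)=\int_0^y\phi$. Algorithm~\ref{alg} is the rule of \cite{cao}, with the marginal gain in place of the linear revenue.

\begin{algorithm}
\caption{Threshold rule for marginal gains}\label{alg}
\begin{algorithmic}
\STATE Start with $x=0$ and $y=0$.
\FOR{each step $i$}
\STATE Among $t\in\mathbb S_i$ with $y+t\le1$, take the largest maximizer of $f(x+t\mathbf e_i)-\Phi(y+t)$.
\STATE Set $x\leftarrow x+t\mathbf e_i$ and $y\leftarrow y+t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}
We begin with conditions under which a threshold function guarantees a given ratio.

\begin{theorem}[Sufficiency]\label{thm:suff}
Let $\alpha\ge1$ and $\omega\in(0,1]$. Let $\phi$ be a threshold function that equals $L$ on $[0,\omega]$ and satisfies
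\begin{equation}\label{eq:suff}
\begin{cases}
\gamma\phi(y)\le(\alpha-1)\Phi(y)+Ly, & y\in[\omega,1],\\
\alpha\Phi(1)\ge U.
\end{cases}
\end{equation}
Under \eqref{A1} and \eqref{A2}, Algorithm~\ref{alg} is $\alpha$-competitive for the OTP. For the OKP with $\epsilon<\omega$, its ratio is at most
$\alpha\big(1+\frac{\epsilon\phi(1)}{L(\omega-\epsilon)}\big)$,
which tends to $\alpha$ as $\epsilon\to0$.
\end{theorem}

Optimizing over these conditions gives an explicit ratio.

\begin{theorem}\label{thm:best}
The least $\alpha$ for which the conditions of Theorem~\ref{thm:suff} can be met is the unique root $\alpha^*$, with $\alpha^*\ge\gamma$ and $\alpha^*>1$, of
\begin{equation}\label{eq:root}
\theta=\frac{\alpha}{(\alpha-1)^2}
\Big(\gamma\alpha\, e^{\frac{(\alpha-1)(\alpha-\gamma)}{\gamma\alpha}}-\alpha+1-\gamma\Big).
\end{equation}
Exactly one threshold function meets them for $\alpha^*$. With $\omega=\gamma/\alpha^*$, it is
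\begin{equation}\label{eq:phistar}
\phi^*(y)=
\begin{cases}
L, & y\le\omega,\\[2pt]
L\,\dfrac{\alpha^*e^{(\alpha^*-1)(y-\omega)/\gamma}-1}{\alpha^*-1}, & y\ge\omega.
\end{cases}
\end{equation}
If $\gamma=\theta$, then $\alpha^*=\theta$. If $\gamma<\theta$ and $\alpha_0=\gamma\ln(\theta/\gamma)+\gamma$, then
\begin{equation}\label{eq:asym}
\max\Big\{0,\,1-\frac{3\gamma}{\alpha^*-1}\Big\}<\alpha^*-\alpha_0<1.
\end{equation}
\end{theorem}

For $\gamma=1$, \eqref{eq:root} is the equation in the abstract and $\alpha_0=\ln\theta+1$. For example, $\alpha^*=4$ at $\theta\approx15.09$, where $\ln\theta+1\approx3.71$. Our main result is that $\alpha^*$ cannot be improved.

\begin{theorem}\label{thm:lower}
Under \eqref{A1} and \eqref{A2}, no deterministic or randomized online algorithm has a competitive ratio below $\alpha^*$. This holds for the OTP, and for the OKP with any $\epsilon>0$, even when all weights are equal.
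\end{theorem}

The last theorem concerns gross-substitutes values, which lie between additive and submodular ones. A set function $f$ has this property if raising the prices of some items never forces a buyer who maximizes $f(S)$ minus the price of $S$ to give up an item whose price is unchanged.

\begin{theorem}\label{thm:gs}
Let $k\ge1$ be an integer. Consider the OKP in which all weights are $1/k$ and $f$ is a gross-substitutes function satisfying \eqref{A1}.
\begin{itemize}
\item[(i)] The optimal randomized ratio is $\ln\theta+1$.
\item[(ii)] If $\theta\ge e^4$, every deterministic algorithm has ratio at least
$\ln\theta+2-(6+\ln\ln\theta)/\ln\theta$.
\end{itemize}
\end{theorem}

Section~\ref{sec:upper} proves Theorems~\ref{thm:suff}, \ref{thm:best} and \ref{thm:gs}(i). Section~\ref{sec:lower} proves Theorems~\ref{thm:lower} and \ref{thm:gs}(ii).

\section{COMPETITIVE ANALYSIS}\label{sec:upper}
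\subsection{Two Basic Inequalities}
The first lemma refines the usual bound for threshold rules in submodular maximization (see, e.g., \cite{sieve}) by using the lower bound on the rates.

\begin{lemma}\label{lem:opt}
Let $x$ be feasible, let $y=\sum_ix_i$, and let $p\ge L$. If every rate at every point $x'\ge x$ is at most $p$, then
$\OPT\le f(x)+p-Ly$.
\end{lemma}
\begin{proof}
Let $x^*$ be optimal, let $\bar x$ be the coordinatewise maximum of $x$ and $x^*$, and let $m=\sum_i\min\{x_i,x_i^*\}$. Going from $x^*$ to $\bar x$ adds a total amount $y-m$. Going from $x$ to $\bar x$ adds at most $1-m$. Hence
\[
f(x^*)+L(y-m)\le f(\bar x)\le f(x)+p(1-m).
\]
The claim follows because $(p-L)m\ge0$.
\end{proof}

The second lemma is used for both the upper and the lower bound. For $\alpha\ge1$, put
\[
R_\alpha(y,A)=\max\Big\{L,\ \frac{(\alpha-1)A+Ly}{\gamma}\Big\},
\]
and let $\Phi_\alpha$ be the solution of
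\begin{equation}\label{eq:ode}
\Phi_\alpha'(y)=R_\alpha(y,\Phi_\alpha(y)),\qquad\Phi_\alpha(0)=0.
\end{equation}
Since $R_\alpha$ is Lipschitz, this solution exists, is unique, and depends continuously on $\alpha$.

\begin{lemma}\label{lem:gronwall}
Let $\eta\ge0$ and $\bar y\le1$. Let $A$ be Lipschitz on $[0,\bar y]$, with $A(0)=0$ and $A'(y)\le R_\alpha(y,A(y))+\eta$ almost everywhere. Then $A\le\Phi_\alpha+\eta e^\alpha$ on $[0,\bar y]$.
\end{lemma}
\begin{proof}
The function $R_\alpha$ is nondecreasing and $\alpha$-Lipschitz in its second argument. So $D=\max\{A-\Phi_\alpha,0\}$ satisfies $D(0)=0$ and $D'\le\alpha D+\eta$ almost everywhere. Gronwall's inequality gives $D\le\eta(e^\alpha-1)/\alpha$.
\end{proof}

Below, $x$ and $y$ denote the final values in Algorithm~\ref{alg}, and $x^{(i)}$ is the vector after step $i$. The choice $t=0$ is always available, so no step decreases $f(x)-\Phi(y)$. Therefore
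\begin{equation}\label{eq:alg}
\ALG\ge\Phi(y).
\end{equation}
Also, $\OPT\le U$ by \eqref{A1}.

\subsection{Analysis of OTP}
\begin{proof}[Proof of Theorem~\ref{thm:suff} for the OTP]
The function maximized in the first step is nondecreasing on $[0,\omega]$, so $y\ge\omega$.

(\textbf{Exhausted Budget}) If $y=1$, then $\OPT\le U\le\alpha\Phi(1)\le\alpha\ALG$.

(\textbf{Remaining Budget}) Let $y<1$ and $0<t\le\delta\le1-y$. In step $i$ the algorithm could have traded $t$ more. Its choice was a maximizer, so $\Delta_i^tf(x^{(i)})\le\phi(y+\delta)$. By \eqref{A2}, $\Delta_i^tf(x')\le\gamma\phi(y+\delta)$ for all $x'\ge x$. A longer increment can be cut into pieces of length at most $\delta$, so this bound holds for every rate at every $x'\ge x$. Let $\delta\to0$. Lemma~\ref{lem:opt}, \eqref{eq:suff} and \eqref{eq:alg} give
\begin{align*}
\OPT&\le\ALG+\gamma\phi(y)-Ly\\
&\le\ALG+(\alpha-1)\Phi(y)\le\alpha\ALG.\qedhere
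\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
(\textbf{Solving the Equation}) Let $\Theta(\alpha)=\alpha\Phi_\alpha(1)/L$. By Lemma~\ref{lem:gronwall} with $\eta=0$, $\Phi_\alpha$ is nondecreasing in $\alpha$. Hence $\Theta$ is continuous and strictly increasing, and $\Theta(\alpha)\ge\alpha$. For $\alpha\le\gamma$ we have $\Phi_\alpha(y)=Ly$ and $\Theta(\alpha)=\alpha$. So $\Theta(\alpha)=\theta$ has a unique root $\alpha^*$. It satisfies $\alpha^*\ge\gamma$ and $\alpha^*>1$, and $\alpha^*=\gamma$ exactly when $\gamma=\theta$.

For $\alpha\ge\gamma$ with $\alpha>1$, set $\omega=\gamma/\alpha$. Substitution in \eqref{eq:ode} shows that $\Phi_\alpha(y)=Ly$ on $[0,\omega]$, and that on $[\omega,1]$
\[
\Phi_\alpha(y)=L\,\frac{\gamma\alpha e^{(\alpha-1)(y-\omega)/\gamma}-(\alpha-1)y-\gamma}{(\alpha-1)^2}.
\]
This gives \eqref{eq:root}. The derivative $\phi^*=\Phi_{\alpha^*}'$ is \eqref{eq:phistar}, and it satisfies \eqref{eq:suff} with equality.

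(\textbf{Minimality and Uniqueness}) If $\phi$ meets the conditions for some $\alpha$, then $\Phi'\le R_\alpha(y,\Phi)$ on $[0,1]$. Lemma~\ref{lem:gronwall} gives $\Phi\le\Phi_\alpha$. Thus $\theta\le\Theta(\alpha)$, that is, $\alpha\ge\alpha^*$. If $\alpha=\alpha^*$, then $D=\Phi_\alpha-\Phi$ vanishes at $0$ and at $1$, and
$D'\ge R_\alpha(y,\Phi_\alpha)-R_\alpha(y,\Phi)\ge0$.
So $D=0$ and $\phi=\phi^*$.

(\textbf{Estimates}) Let $\gamma<\theta$ and $\alpha=\alpha^*$. On $(\omega,1]$ we have $0<Ly<\Phi_\alpha(y)$, and hence
$\alpha-1<\gamma\Phi_\alpha'/\Phi_\alpha<\alpha$.
Since $\Phi_\alpha(1)/\Phi_\alpha(\omega)=\theta/\gamma$, integration gives
\[
\alpha-1-\gamma+\gamma/\alpha<\gamma\ln(\theta/\gamma)<\alpha-\gamma.
\]
Thus $0<\alpha-\alpha_0<1$. Dropping the negative term $-\alpha+1-\gamma$ in \eqref{eq:root} and taking logarithms gives
\[
\gamma\ln\frac\theta\gamma<\alpha-1-\gamma+\frac\gamma\alpha+2\gamma\ln\frac{\alpha}{\alpha-1}.
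\]
The last two terms sum to at most $3\gamma/(\alpha-1)$, which proves \eqref{eq:asym}.
\end{proof}

\subsection{Analysis of OKP}
\begin{proof}[Proof of Theorem~\ref{thm:suff} for the OKP]
Put $z=y+\epsilon$. If $z<\omega$, every item fitted and was compared with the threshold $L$. Then every item was accepted, and $\ALG=\OPT$. Otherwise $\ALG\ge L(\omega-\epsilon)$, so it suffices to prove
\begin{equation}\label{eq:okp}
\OPT\le\alpha\big(\ALG+\epsilon\phi(1)\big).
\end{equation}
If $z\ge1$, this follows from $\OPT\le\alpha\Phi(1)$ and \eqref{eq:alg}. If $\omega\le z<1$, every rejected item fitted, so its rate on arrival was below $\phi(z)$. By \eqref{A2}, Lemma~\ref{lem:opt} applies with $p=\gamma\phi(z)$. Together with \eqref{eq:suff} it gives
\[
\OPT\le\ALG+(\alpha-1)\Phi(z)+L\epsilon.
\]
Now \eqref{eq:okp} follows from $\Phi(z)\le\ALG+\epsilon\phi(1)$ and $L\le\phi(1)$.
\end{proof}

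We next turn to gross substitutes and use two known facts. Such a function is submodular \cite{gul}. It is also M$^\natural$-concave \cite{fujishige}, and therefore \cite{murota}, whenever $|S|<|T|$, some $e\in T\setminus S$ satisfies
\begin{equation}\label{eq:exchange}
f(S\cup\{e\})-f(S)\ge f(T)-f(T\setminus\{e\}).
\end{equation}
The random threshold below is the one known from the additive case; see \cite{elyaniv,static}.

\begin{proof}[Proof of Theorem~\ref{thm:gs}(i)]
Let $\alpha=\ln\theta+1$. Draw $\tau$ with an atom of mass $1/\alpha$ at $L$ and density $1/(\alpha t)$ on $(L,U]$. Then $\E[\tau\mathbf 1\{\tau\le p\}]=p/\alpha$ for $p\in[L,U]$. Accept an item if it fits and its rate on arrival is at least $\tau$. Let $S$ be the accepted set.

Let $K=\min\{k,N\}$. Let $F_m$ be the largest value of a set of $m$ items, and put $p_m=k(F_m-F_{m-1})$ for $1\le m\le K$. By \eqref{A1}, $p_m\in[L,U]$ and $\OPT=F_K$.

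Suppose that $|S|<m\le K$. Apply \eqref{eq:exchange} to a best set $T$ of $m$ items. It yields a rejected item whose rate at $S$ is at least $p_m$. By submodularity, its rate on arrival was also at least $p_m$. It fitted, so $p_m<\tau$. Therefore $|S|\ge\sum_{m=1}^K\mathbf 1\{\tau\le p_m\}$, and
\[
\E[\ALG]\ge\frac{\E[\tau|S|]}{k}\ge\sum_{m=1}^K\frac{p_m}{\alpha k}=\frac{\OPT}{\alpha}.
\]
For the converse, present $k$ additive items at each rate of a linear OTP instance. The expected weights accepted by any algorithm define a deterministic algorithm for the linear OTP, whose ratio is at least $\ln\theta+1$ \cite{cao}.
\end{proof}

\section{LOWER BOUNDS}\label{sec:lower}
As in the additive case \cite{zhou,cao}, the optimum will climb slowly to $U$, and the input may stop at any level. In addition, new items will duplicate the value of old ones. This alone does not defeat a randomized algorithm, which can avoid the duplication by spending everything at one random level. We therefore hide the optimal set of each level among decoys. The algorithm's value is then bounded by a concave function of its spending, and Jensen's inequality removes the randomness.

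Hiding useful items among candidates that only later arrivals can tell apart is a known device in submodular lower bounds \cite{kapralov,feldman}. We use it at two nested scales, one for overlap and one for complementarity.

\subsection{Lower Bounds of OKP}
Fix integers $J,n\ge1$ and $k\ge2$. All items have weight $w=1/k^2$, and $k$ is large enough that $w\le\epsilon$. For $0\le j\le J$, let
\[
c_j=\frac jJ\,(U-\gamma L),\qquad b_j=\gamma L+c_j.
\]

A \emph{ladder} is a sequence of $k$ groups with $n$ members each, in which one member of each group is \emph{marked}. The input consists of phases $0,\dots,J$. Each phase is a ladder whose members are called \emph{bundles}. Each bundle is a ladder whose members are items. Items arrive in the resulting lexicographic order. The marks are not announced; they enter only through $f$. An item is \emph{special} if it is marked or its bundle is marked.

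(\textbf{Complementarity}) For a subset $T$ of a bundle, let $m(T)$ be the number of marked items of $T$ in groups strictly before the last group that $T$ meets. Put $m(\emptyset)=0$, and define
\[
r(T)=|T|+(\gamma-1)m(T),\quad q(T)=\min\Big\{1,\frac{r(T)}{\gamma k}\Big\}.
\]

(\textbf{Overlap}) Take an auxiliary probability space, with expectation $\E_\xi$, that has an independent bit $\xi_B$ for each bundle $B$. If $B$ lies in group $i$ of phase $j$, then $\xi_B=1$ with probability $1/(k-i+1)$, and we write $c_B=c_j$. Let $I_B$ be the indicator that $\xi_B=1$ and that $\xi_{B'}=0$ for all marked bundles $B'$ in groups $1,\dots,i-1$ of the same phase. For a vector $u$ with entries $u_B\in[0,1]$, let
\[
G(u)=\int_0^\infty\E_\xi\Big[1-\prod_{B:\,c_B>z}(1-u_BI_B)\Big]dz.
\]
The objective is
\begin{equation}\label{eq:f}
f(S)=Lw\sum_B r(S\cap B)+G\big((q(S\cap B))_B\big).
\end{equation}
Once the marks are fixed, $f$ is a deterministic function.

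Let $s_j(x)$ be the total amount that $x$ takes in phase $j$. Put $\rho=k/(\gamma(k-1))$, and for $s\in[0,\infty)^{J+1}$ define
\[
h(s)=L\sum_js_j+\int_0^\infty\Big(1-e^{-\rho\sum_{j:\,c_j>z}s_j}\Big)dz.
\]
The function $h$ is concave, and all its partial derivatives are at least $L$.

\begin{lemma}\label{lem:family}
For every choice of marks, the following hold.
\begin{itemize}
\item[(a)] The function $f$ satisfies \eqref{A1} and \eqref{A2}.
\item[(b)] Phase $j$ contains a feasible solution of value at least $(1-1/k)b_j$.
\item[(c)] For every $x$ in the domain, feasible or not,
$f(x)\le h(s(x))+U\sum_{e\text{ special}}x_e$.
\item[(d)] The restriction of $f$ to the items up to and including $e$ depends neither on the mark in the group of $e$ nor on the mark in the group of its bundle.
\end{itemize}
\end{lemma}
We verify these properties in the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:lower} for the OKP]
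Consider an $\alpha$-competitive randomized algorithm. Choose all marks independently and uniformly, and run the algorithm on the whole input.

(\textbf{Removing the Randomness}) By (d), the decision $x_e$ is independent of the event that $e$ is special. This event has probability at most $2/n$. Since $\sum_ex_e\le1$, the expected amount spent on special items is at most $2/n$. Define
\begin{gather*}
\bar s_j=\E[s_j(x)],\qquad y_j=\bar s_0+\dots+\bar s_j\le1,\\
A_j=h(\bar s_0,\dots,\bar s_j,0,\dots,0).
\end{gather*}
By (c) and Jensen's inequality, the expected value after phase $j$ is at most $A_j+2U/n$. By (a), the input cut off after phase $j$ is a valid instance, and the algorithm makes the same decisions on it. So (b) gives
\begin{equation}\label{eq:prefix}
b_j\le\alpha A_j+U/k+2\alpha U/n.
\end{equation}

(\textbf{Bounding the Increments}) Since $c_0=0$, we have $A_0=Ly_0$. Let $j\ge1$, and put
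\[
g=A_{j-1}-Ly_{j-1}=\int_0^{c_j}\Big(1-e^{-\rho\sum_{i<j:\,c_i>z}\bar s_i}\Big)dz.
\]
The partial derivative of $h$ with respect to $s_j$ at the point $(\bar s_0,\dots,\bar s_{j-1},0,\dots,0)$ is
\[
L+\rho(c_j-g)\le\frac{b_j-g}{\gamma}+\frac{U}{k-1}.
\]
Now use $b_j\le b_{j-1}+U/J$, inequality \eqref{eq:prefix} for $j-1$, and the concavity of $h$. With
$\eta=U\big(\frac2{k-1}+\frac{2\alpha}n+\frac1J\big)$, we obtain
\[
A_j-A_{j-1}\le\bar s_j\Big(\frac{(\alpha-1)A_{j-1}+Ly_{j-1}}{\gamma}+\eta\Big).
\]

(\textbf{Comparison}) Let $A(y)$ be the piecewise linear function through $(0,0)$ and the points $(y_j,A_j)$. It is well defined, because $\bar s_j=0$ implies $A_j=A_{j-1}$. It is nondecreasing, so the bounds above give $A'\le R_\alpha(y,A)+\eta$ almost everywhere. Lemma~\ref{lem:gronwall} yields $A_J\le\Phi_\alpha(1)+\eta e^\alpha$. Since $b_J=U$, \eqref{eq:prefix} gives
\[
U\le\alpha\Phi_\alpha(1)+\eta(1+\alpha e^\alpha).
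\]
Let $J,k,n\to\infty$, so that $\eta\to0$. Then $\theta\le\Theta(\alpha)$, and hence $\alpha\ge\alpha^*$.
\end{proof}

\subsection{Lower Bounds of OTP}
The proof above uses only Lemma~\ref{lem:family} and the budget constraint. It therefore suffices to extend $f$ to fractional decisions so that (a)--(d) still hold.

\begin{proof}[Proof of Theorem~\ref{thm:lower} for the OTP]
For $x\in[0,1]^N$, let $S_x$ contain each item $e$ independently with probability $\min\{1,x_e/w\}$. With the marks fixed, define
\[
\hat f(x)=\E[f(S_x)]+L\sum_e\max\{x_e-w,0\}.
\]
This function agrees with $f$ on $\{0,w\}^N$, which gives (b). Its restriction to a prefix depends only on the restriction of $f$ to that prefix, which gives (d).

If $x_e\ge w$, the right derivative of $\hat f$ in coordinate $e$ is $L$. If $x_e<w$, it is
\[
\E\big[f(S_x\cup\{e\})-f(S_x\setminus\{e\})\big]/w\in[L,U].
\]
For $x\le x'$, the derivative at $x'$ is at most $\gamma$ times the derivative at $x$. This is immediate if $x'_e\ge w$. Otherwise it follows from \eqref{A2} for $f$ and a coupling with $S_x\subseteq S_{x'}$. Integrating along coordinate $e$ gives (a).

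Finally, let $\tilde x_e=\min\{x_e,w\}$. Property (c) for $f$ and Jensen's inequality give
\[
\E[f(S_x)]\le h(s(\tilde x))+U\sum_{e\text{ special}}\tilde x_e.
\]
The partial derivatives of $h$ are at least $L$, so
$h(s(\tilde x))+L\sum_e(x_e-\tilde x_e)\le h(s(x))$.
This gives (c).
\end{proof}

\subsection{Lower Bounds for Gross Substitutes}
Against a deterministic algorithm nothing has to be hidden, because the adversary can offer upgrades of exactly the items that were accepted.

\begin{proof}[Proof of Theorem~\ref{thm:gs}(ii)]
Scale so that $L=1$ and $U=\theta$, and let $\alpha$ be the claimed bound. Since $\ln\theta\ge4$, we have $\alpha\ge\ln\theta$. The function $(6+\ln t)/t$ decreases for $t\ge1$, so
\begin{equation}\label{eq:choice}
\alpha-2+(6+\ln\alpha)/\alpha\le\ln\theta.
\end{equation}

(\textbf{A Schedule of Rates}) Let $\omega=1/\alpha$ and $\nu=1-(\ln\alpha)/\alpha$, so that $\omega\le\nu$. Define $\Psi(y)=\int_0^y\psi$ by
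\[
\psi(y)=
\begin{cases}
1, & y\le\omega,\\
\alpha\Psi(y)-(1-\omega)(\Psi(y)-y), & \omega<y\le\nu,\\
\alpha\Psi(y), & \nu<y\le1.
\end{cases}
\]
On the middle interval, $\psi=\mu\Psi+(1-\omega)y$, where $\mu=\alpha-1+1/\alpha\ge3\alpha/4$. It follows that $\psi$ is nondecreasing, that $\Psi(y)\ge y$, and that
\[
\Psi(\nu)\le e^{\mu(\nu-\omega)}\big(\omega+\omega/\mu+1/\mu^2\big).
\]
Also $\Psi(1)=e^{\alpha(1-\nu)}\Psi(\nu)=\alpha\Psi(\nu)$. Hence
\begin{align*}
\ln(\alpha\Psi(1))&\le\frac1\mu+\frac\alpha{\mu^2}+\mu(1-\omega)+(\alpha-\mu)(1-\nu)\\
&\le\frac4\alpha+\Big(\alpha-2+\frac2\alpha\Big)+\frac{\ln\alpha}\alpha.
\end{align*}
By \eqref{eq:choice}, $\alpha\Psi(1)\le\theta$. Thus $1\le\psi\le\theta$ on $[0,1]$, and $\psi\le\alpha\Psi(\nu)\le\omega\theta$ on $[0,\nu]$.

(\textbf{The Adversary}) Each item has one of $k$ types and a height in $[0,\theta-1]$. Let $d_j(S)$ be the largest height of an item of type $j$ in $S$, or $0$ if there is none. Put
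\[
f(S)=\frac1k\Big(|S|+\sum_{j=1}^kd_j(S)\Big).
\]
This is an additive function plus unit-demand functions on disjoint sets of items, so it has the gross-substitutes property. It also satisfies \eqref{A1}.

The input is built in rounds. Suppose that the algorithm holds $S$ at the start of a round, and let $y=|S|/k$. Set $p=\psi(y)$ if $y<1$ and $p=\theta$ if $y=1$. Let $t=(\theta-p)/(\theta-1)\in[0,1]$. For $j=1,\dots,k$ in turn, offer an item of type $j$ and height $p-1+t\,d_j(S)$. This height is at most $\theta-1$, and the rate of the item at $S$ is at most $p$. As soon as an item is accepted, begin a new round. If all $k$ items are rejected, end the input. This happens at $y=1$ at the latest.

(\textbf{The Final Round}) Let $y,p,t$ refer to the last round. Since $\psi$ is nondecreasing, $\ALG\le\Psi(y)$. The $k$ items of that round show that $\OPT\ge p+t(\ALG-y)$. If $y=1$, then $\OPT\ge\theta\ge\alpha\ALG$. If $y<1$, then, since $t\le\alpha$,
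\[
\OPT-\alpha\ALG\ge\psi(y)+t(\Psi(y)-y)-\alpha\Psi(y).
\]
For $y\le\omega$ the right side is $1-\alpha y\ge0$. For $\omega<y\le\nu$ it is nonnegative because $t\ge1-p/\theta\ge1-\omega$. For $y>\nu$ it equals $t(\Psi(y)-y)\ge0$. So $\OPT\ge\alpha\ALG$ in every case, and $\OPT>0$.
\end{proof}

\section{CONCLUSION}
Under \eqref{A1} and \eqref{A2}, the OTP and the OKP with infinitesimal weights still share an optimal threshold algorithm and an optimal ratio. That ratio is the root of \eqref{eq:root}, and it exceeds $\ln\theta+1$ already for submodular values. For gross substitutes with equal weights, randomization restores the ratio $\ln\theta+1$. Two questions about that class remain open here. For infinitesimal equal weights, we have determined its deterministic ratio only up to a term that vanishes as $\theta\to\infty$. For unequal weights, we have not determined its randomized ratio.

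\section*{APPENDIX}
\begin{proof}[Proof of Lemma~\ref{lem:family}]
For a bundle $B$ in group $i$ of its phase,
\[
\E_\xi[I_B]=\frac1{k-i+1}\prod_{i'<i}\frac{k-i'}{k-i'+1}=\frac1k.
\]
The bits in group $k$ always equal $1$. So in each phase exactly one marked bundle has $I_B=1$, namely the first whose bit is $1$. Let $\ell_j$ be the index of its group in phase $j$.

(a) Add an item $e$ to a subset $T$ of a bundle. If $e$ lies beyond the last group that $T$ meets, at most the marked item of that group becomes newly counted by $m$. Otherwise at most $e$ itself does. So $m$ rises by $0$ or $1$, and the increment $\delta r$ of $r$ lies in $[1,\gamma]$. The increment of $q$ is
\[
\delta q=\min\Big\{1-q(T),\frac{\delta r}{\gamma k}\Big\}\le\frac1k.
\]
When $T$ is enlarged, $1-q(T)$ does not increase and $\delta r$ grows by a factor of at most $\gamma$. So $\delta q$ also grows by a factor of at most $\gamma$.

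The function $G$ is affine in each $u_B$, with slope
\[
\partial_BG=\int_0^{c_B}\E_\xi\Big[I_B\prod_{B'\ne B:\,c_{B'}>z}(1-u_{B'}I_{B'})\Big]dz.
\]
This slope lies in $[0,c_B/k]$ and is nonincreasing in $u$. By \eqref{eq:f}, the marginal gain of $e\in B$ is $Lw\,\delta r+\partial_BG\,\delta q$. It lies between $Lw$ and $(\gamma L+c_B)w\le Uw$, which is \eqref{A1}. When $S$ is enlarged, each of the two terms grows by a factor of at most $\gamma$, which is \eqref{A2}.

(b) Take the marked items of the marked bundles of phase $j$. There are $k^2$ of them, with total weight $1$. In each of these $k$ bundles,
$r=k+(\gamma-1)(k-1)\ge\gamma(k-1)$,
and so $q\ge1-1/k$. The first term of \eqref{eq:f} is therefore at least $(1-1/k)\gamma L$. One of these bundles always has $I_B=1$, so the second term is at least $(1-1/k)c_j$.

(c) By \eqref{A1}, deleting the special items lowers $f$ by at most $U$ times their weight, and it does not increase $h$. So we may assume that $S$ has no special item. Then $r(S\cap B)=|S\cap B|$ for all $B$, and the first term of \eqref{eq:f} equals $L\sum_js_j$. Moreover, $u_B=q(S\cap B)$ vanishes on marked bundles and satisfies $u_B\le kw|S\cap B|/\gamma$.

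Condition on the bits of the marked bundles of phase $j$. The indicators of its unmarked bundles are then independent. For such a bundle in group $i$, the conditional mean of $1-u_BI_B$ is
\[
1-\frac{u_B\,\mathbf 1\{\ell_j\ge i\}}{k-i+1}.
\]
This is a nonnegative, nonincreasing function of $\ell_j$, with mean $1-u_B/k$. By Chebyshev's association inequality, applied repeatedly, the mean of a product of such functions is at least the product of their means. Also $1-u/k\ge e^{-u/(k-1)}$ for $u\in[0,1]$. Taking products over the bundles of phase $j$, we get
\[
\E_\xi\prod_B(1-u_BI_B)\ge\prod_B\Big(1-\frac{u_B}k\Big)\ge e^{-\rho s_j}.
\]
Different phases use independent bits. So the integrand of $G$ at $z$ is at most $1-\exp(-\rho\sum_{j:\,c_j>z}s_j)$, and $f(S)\le h(s)$.

(d) Let $S$ consist of items that arrive no later than $e$, and let $B_e$ be the bundle of $e$. The marks on items of $B_e$ enter $f(S)$ only through $m(S\cap B_e)$, which uses only groups strictly before that of $e$. The marks on bundles enter only through the indicators $I_B$ of bundles that $S$ meets. Each such indicator uses only groups of bundles that arrive strictly before the group of $B$, and hence strictly before the group of $B_e$.
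\end{proof}

\end{document}
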